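# A Short Proof of the Limit Theorem for Changes in Conditional Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the statistic of Nie and Nicolae for detecting and localizing a change in a conditional distribution. Their main theorem gives its almost sure behavior under the null and under the alternative, and its proof rests on uniform convergence theorems for functional kernel regression. We give a short, self-contained proof. One elementary exponential inequality, applied at the observed covariates, settles both cases. The argument needs no entropy condition and no smoothness of the kernel, and its conclusions are uniform over candidate change points.

## 1 Introduction

Given a sequence of covariate–response pairs, one may ask whether the law of the response given the covariate changes at some time. Nie and Nicolae [9] split the sequence at $t$, fit a Nadaraya–Watson estimator of the conditional mean embedding on each side, and compare the two fits. Their Theorem 5.1 shows that the resulting statistic $\tilde\Delta_t$ vanishes under the null and, under the alternative, converges to a curve that peaks at the change point.

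Their proof controls both fits over the whole covariate space. It imports separate uniform bounds for the numerator, the denominator and the bias from [3, 4], and the first two of these require covering arguments. Under the alternative, it also splits a fit at the change point and studies the random mixing weight that results.

Three observations remove these steps.

- The statistic uses the fits only at the $n$ observed covariates. Conditioning on one covariate at a time replaces the covering argument.
- The numerator and denominator are the two coordinates of one sum of independent vectors. One inequality, proved here in a few lines, controls both.
- That inequality does not need identically distributed terms. A block containing the change point is treated like any other block, and its mixing weight is deterministic.

Section 2 defines the statistic, Section 3 reviews earlier work, and Section 4 states the results. The whole proof of the theorem is in Section A.1.

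## 2 Problem Setting

For each $n$, let $(X_j,Y_j)$, $j=1,\dots,n$, be independent. Each $X_j$ has law $F_X$ on a semi-metric space $(\mathcal X,d)$. Given $X_j=x$, the response has law $F^0_{Y|X=x}$ if $j\le\tau^*$ and $F^1_{Y|X=x}$ if $j>\tau^*$.

Fix $0<\rho_0\le\rho_1<1$. Under the null, we take $\tau^*=n$ and $F^1=F^0$. Under the alternative, $\tau^*/n\to\rho^*\in[\rho_0,\rho_1]$. The index $t$ always ranges over $\lceil n\rho_0\rceil\le t\le\lceil n\rho_1\rceil$.

Let $k_Y$ be a kernel with separable reproducing kernel Hilbert space $(\mathcal H,\|\cdot\|)$. All maps are assumed measurable. Put $Z_j=k_Y(Y_j,\cdot)$, and let $f_\ell(x)=\mathbb E_\ell[Z\mid X=x]$ be the conditional mean under $F^\ell$, for $\ell=0,1$.

For a kernel $k_X$ and a bandwidth $h=h_n$, write $K(x,x')=k_X(d(x,x')/h)$. The sets $L_t=\{1,\dots,t\}$ and $R_t=\{t+1,\dots,n\}$ are called *blocks*. The fit on a block $I$ and the statistic are
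$$
\hat f_I(x)=\frac{\sum_{j\in I}K(x,X_j)Z_j}{\sum_{j\in I}K(x,X_j)},\qquad
\tilde\Delta_t=\frac1n\sum_{i=1}^n\big\|\hat f_{L_t}(X_i)-\hat f_{R_t}(X_i)\big\|^2 .
$$
Any convention may be used when a denominator vanishes. The limit involves
$$
\Delta=\mathbb E\|f_0(X)-f_1(X)\|^2,\qquad
\delta(\rho)=\min\Big\{\frac{\rho^*}{\rho},\frac{1-\rho^*}{1-\rho}\Big\}^2 .
$$

## 3 Related Work

This section describes the closest results and the origin of our tools.

**Conditional distributions.** The proof in [9] is the only earlier proof of the theorem that we know. The cancellation of the smoothing bias under the null already appears there. Different statistics for the related two-sample problem are studied in [2, 12].

**Functional kernel regression.** Uniform rates based on coverings are obtained in [3, 4, 7]. Rates at a fixed point for Hilbert-valued responses are given in [8]. We borrow from this literature the normalization of a fit by the expected kernel weight.

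**Concentration.** Lemma A.2 is a form of the Hilbert space Bernstein inequality [10, 13] and is not new. Its proof follows the familiar method of adding one term at a time inside a smooth function of the norm, as in [10]. Conditioning on a sample point before taking a union bound is also standard, for instance in bounding the degrees of a random geometric graph. Our contribution is to show that these elementary tools suffice for the whole theorem.

## 4 Theory

This section states the theorem and compares it with the original. Let
$$
p(x)=\mathbb EK(x,X),\qquad \mu_n=\inf_{x\in\mathcal X}p(x),\qquad r_n=\sqrt{\frac{\log n}{n\mu_n}} .
$$

**Assumption 1.** *We have $0\le k_X\le1$, and $k_X(u)=0$ for $u>1$.*

**Assumption 2.** *As $n\to\infty$, $h\to0$ and $r_n\to0$.*

**Assumption 3.** *For some $a>0$, $\sup_x\mathbb E_\ell[e^{a\|Z\|}\mid X=x]<\infty$ for $\ell=0,1$.*

**Assumption 4.** *The function $f_0-f_1$ is continuous at $F_X$-almost every point.*

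The bound $1$ in Assumption 1 is a normalization, since rescaling $k_X$ does not change the fits. Assumption 3 holds for every bounded $k_Y$.

We write $U_n=O_{\rm a.co.}(b_n)$ if $\sum_n\mathbb P(|U_n|>Cb_n)<\infty$ for some $C>0$, and $U_n=o_{\rm a.co.}(b_n)$ if this holds for every $C>0$. By the Borel–Cantelli lemma, these imply the corresponding almost sure statements.

**Theorem 4.1.** *Let Assumptions 1–4 be satisfied.*

*(1) Under the null,*
$$\max_t\tilde\Delta_t=O_{\rm a.co.}\Big(\frac{\log n}{n\mu_n}\Big).$$

*(2) Under the alternative,*
$$\max_t\big|\tilde\Delta_t-\delta(t/n)\Delta\big|=o_{\rm a.co.}(1).$$

*In particular, for each $\rho\in[\rho_0,\rho_1]$, $\tilde\Delta_{\lceil n\rho\rceil}$ converges almost surely to $0$ under the null and to $\delta(\rho)\Delta$ under the alternative.*

*Proof.* See Section A.1. □

The original proof works in the framework of [3, 4]. Its hypotheses are listed below, with $c,C$ positive constants. Here $\psi_{\mathcal X}(\epsilon)$ is the logarithm of the $\epsilon$-covering number of $\mathcal X$, and $\psi_n=\psi_{\mathcal X}(\log n/n)$.

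- **(H1)** $0<c\,m(u)\le\mathbb P(d(x,X)\le u)\le Cm(u)$ for all $x$ and $u>0$, where $m$ has a bounded derivative near $0$.
- **(H2)** $f_0$ and $f_1$ are Hölder continuous.
- **(H3)** $k_X$ is nonnegative, bounded, zero outside $[0,1]$, and Lipschitz on $[0,1)$. Either $k_X\ge c$ on $[0,1)$, or $k_X'\le-c$ there and $\int_0^\eta m(u)\,du\ge c\,\eta\,m(\eta)$ for small $\eta$.
- **(H4)** $k_Y$ is bounded or, more generally, $\mathbb E_\ell[\|Z\|^q\mid X=x]\le C^qq!$ for all $x$, $\ell$ and integers $q\ge1$.
- **(H5)** $h\to0$, $(\log n)^2/(nm(h))<\psi_n<nm(h)/\log n$ for large $n$, and $\sum_ne^{(1-\beta)\psi_n}<\infty$ for some $\beta>1$.

**Proposition 1.** *Conditions (H1)–(H5) imply Assumptions 1–4, after rescaling $k_X$. Moreover, under the null, for $t=\lceil n\rho\rceil$ with $\rho\in[\rho_0,\rho_1]$,*
$$
\tilde\Delta_t=O_{\rm a.co.}\Big(\frac{\psi_t}{t\,m(h)}+\frac{\psi_{n-t}}{(n-t)\,m(h)}\Big).\tag{1}
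$$

*Proof.* See Section A.2. □

**Remark 4.1.** Theorem 4.1 and Proposition 1 give every conclusion about $\tilde\Delta_t$ that the proof of Theorem 5.1 in [9, Appendix D.2] yields, including the bias-free null rate (1). We worked from that appendix, which uses but does not restate the theorem and its five assumptions. The list (H1)–(H5) is therefore our reconstruction from the standard hypotheses of the results used there (see also [1]), not a quotation. Section B shows that the exact form of the moment condition is immaterial.

**Remark 4.2.** Removing the entropy condition enlarges the scope of the theorem. Let $X$ be uniform on $\{0,1\}^{\mathbb N}$, and let $d(x,x')$ be the reciprocal of the first index at which $x$ and $x'$ differ. Then $m(h)\asymp2^{-1/h}$ and $\psi_n\asymp n/\log n$, so (H5) fails whenever $h\to0$. Assumptions 1 and 2 nevertheless hold for $k_X=\mathbf 1_{[0,1]}$ and $h=2/\log_2n$.

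**Remark 4.3.** Uniformity in $t$ gives consistent localization. Both $\delta(\rho)$ and $\rho(1-\rho)\delta(\rho)$ are continuous and have their unique maximum at $\rho^*$. Hence, if $\Delta>0$, any maximizer $\hat\tau$ of $\tilde\Delta_t$ or of $t(n-t)\tilde\Delta_t$ satisfies $\hat\tau/n\to\rho^*$ almost surely.

## A Technical Proofs

This section proves Theorem 4.1 and Proposition 1. Throughout, $n$ is sufficiently large.

**Notations.** Every block has at least $\kappa n$ elements, where $\kappa=\frac12\min\{\rho_0,1-\rho_1\}$. Let $w_I$ be the fraction of indices $j\in I$ with $j\le\tau^*$, and define the deterministic functions
$$
\bar f_\ell(x)=\frac{\mathbb E[K(x,X)f_\ell(X)]}{p(x)},\qquad
\bar f_I=w_I\bar f_0+(1-w_I)\bar f_1,\qquad \bar g=\bar f_0-\bar f_1 .
$$
For $u:\mathcal X\to\mathcal H$, put $\|u\|_n^2=\frac1n\sum_{i=1}^n\|u(X_i)\|^2$.

Let $V_j=(1,Z_j)\in\mathbb R\oplus\mathcal H$ and $G(u)=u^2e^u$. For $0\le s\le a/4$, the quantity $G(2s\|V_j\|)$ is at most a constant times $s^2e^{a\|Z_j\|}$. So Assumptions 2 and 3 give a constant $B$ with
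$$
\mathbb E\big[G(2s\|V_j\|)\mid X_j=x\big]\le Bs^2\qquad\text{for all } j,\ x \text{ and } 0\le s\le r_n.\tag{2}
$$
Since $G(u)\ge u^2$, (2) implies $\mathbb E[\|V_j\|\mid X_j=x]\le M:=\sqrt B$. Thus $f_\ell$, $\bar f_\ell$ and $\bar f_I$ are bounded in norm by $M$.

### A.1 Proof of Theorem 4.1

*Proof.* Counting indices gives
$$
\bar f_{L_t}-\bar f_{R_t}=\gamma_t\,\bar g,\qquad
\gamma_t=w_{L_t}-w_{R_t}=\min\Big\{\frac{\tau^*}{t},\frac{n-\tau^*}{n-t}\Big\}\in[0,1].
$$
Therefore
$$
\max_t\Big|\tilde\Delta_t^{1/2}-\gamma_t\|\bar g\|_n\Big|
\overset{(a)}{\le}2\max_I\|\hat f_I-\bar f_I\|_n
\overset{(b)}{=}O_{\rm a.co.}(r_n),\tag{3}
$$
where (a) is the triangle inequality for $\|\cdot\|_n$ and (b) is Lemma A.1 below.

Under the null, $\bar g=0$, and squaring (3) gives conclusion (1).

Under the alternative, $\bar g(x)$ is an average of values of $f_0-f_1$ at points within distance $h$ of $x$. Assumption 4 and bounded convergence give $\mathbb E\|\bar g(X)\|^2\to\Delta$. The variables $\|\bar g(X_i)\|^2$ are i.i.d. in $[0,4M^2]$, so Hoeffding's inequality [5] gives
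$$
\mathbb P\Big(\big|\|\bar g\|_n^2-\mathbb E\|\bar g(X)\|^2\big|>4M^2\epsilon\Big)\le2e^{-2n\epsilon^2}\qquad(\epsilon>0).
$$
Hence $\|\bar g\|_n-\Delta^{1/2}=o_{\rm a.co.}(1)$. Also,
$$\max_t|\gamma_t-\delta(t/n)^{1/2}|\le|\tau^*/n-\rho^*|/\kappa\to0 .$$
So (3) yields $\max_t|\tilde\Delta_t^{1/2}-(\delta(t/n)\Delta)^{1/2}|=o_{\rm a.co.}(1)$. Since $\delta\le1$, conclusion (2) follows. □

**Lemma A.1.** *Suppose $0\le K\le1$, $r_n\to0$, and (2) holds. There is a constant $C$, depending only on $B$ and $\kappa$, with the following property. For large $n$, with probability at least $1-2e/n^2$, all indices $i\le n$ and all blocks $I$ satisfy*
$$
\frac12\le\frac{\sum_{j\in I}K(X_i,X_j)}{|I|\,p(X_i)}\le\frac32,
\qquad
\|\hat f_I(X_i)-\bar f_I(X_i)\|\le Cr_n .
$$

*Proof.* Fix $i$ and $I$, and condition on $X_i=x$. The pairs remain independent, and only the law of the $i$th pair changes. Write $p=p(x)$ and $\theta=\bar f_I(x)$, and note that $np\ge n\mu_n\ge1$. Define $S$ and $(D,N)\in\mathbb R\oplus\mathcal H$ by
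$$
S=\sum_{j\in I}K(x,X_j)V_j=|I|\,p\cdot(D,N),
$$
so that $\hat f_I(x)=N/D$ whenever $D>0$.

For $j\ne i$, the $j$th summand has mean $p\cdot(1,\bar f_\ell(x))$, with $\ell=0$ if $j\le\tau^*$ and $\ell=1$ otherwise. These vectors have norm at most $M$, and so does the mean of the $i$th summand if it is present. Thus
$$
\big\|\mathbb ES-|I|\,p\cdot(1,\theta)\big\|\le2M.\tag{4}
$$

Take $s=\sqrt{\log n/(np)}\le r_n$ and $\xi_j=sK(x,X_j)V_j$. Applying (2) given $X_j$, with $sK(x,X_j)$ in place of $s$, we get
$$
\sum_{j\in I}\mathbb EG(2\|\xi_j\|)\le Bs^2\sum_{j\in I}\mathbb E\big[K(x,X_j)^2\big]\le Bs^2(np+1)\le2B\log n .
$$
By Lemma A.2 and Markov's inequality, $s\|S-\mathbb ES\|\le(2B+4)\log n$ with probability at least $1-e/n^4$. On this event, (4) gives
$$
\|(D,N)-(1,\theta)\|\le\frac{(2B+4)\sqrt{np\log n}+2M}{\kappa np}\le C_1r_n,
\qquad C_1=\frac{2B+4+2M}{\kappa}.
$$
Once $C_1r_n\le\frac12$, we have $\frac12\le D\le\frac32$ and
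$$
\Big\|\frac ND-\theta\Big\|=\frac{\|(N-\theta)-(D-1)\theta\|}{D}\le2(1+M)C_1r_n .
$$
These bounds do not depend on $x$. Integrate over $x$ and take a union bound over the at most $2n^2$ pairs $(i,I)$. □

**Lemma A.2.** *For independent integrable random vectors $\xi_1,\dots,\xi_k$ in a real separable Hilbert space,*
$$
\mathbb E\exp\Big\|\sum_j(\xi_j-\mathbb E\xi_j)\Big\|\le\exp\Big(1+\sum_j\mathbb EG(2\|\xi_j\|)\Big).
$$

*Proof.* We may assume that the right side is finite. Let $\varphi(v)=\sqrt{1+\|v\|^2}$ and $y=\varphi(v+w)-\varphi(v)$. Since $\varphi$ is 1-Lipschitz, $|y|\le\|w\|$. Concavity of the square root and $\varphi\ge1$ give $y\le\langle v,w\rangle/\varphi(v)+\|w\|^2/2$. Hence
$$
e^y\le1+y+\tfrac12y^2e^{|y|}\le1+\frac{\langle v,w\rangle}{\varphi(v)}+G(\|w\|).
$$
Take $w=\xi_j-\mathbb E\xi_j$, and let $v$ be the sum of the earlier centered terms. Given $v$, the inner product has mean zero. Since $G$ is convex and increasing on $[0,\infty)$,
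$$
\mathbb EG(\|w\|)\le\tfrac12\mathbb EG(2\|\xi_j\|)+\tfrac12G(2\mathbb E\|\xi_j\|)\le\mathbb EG(2\|\xi_j\|).
$$
Thus $\mathbb Ee^{\varphi(v+w)}\le\mathbb Ee^{\varphi(v)}\cdot\exp\big(\mathbb EG(2\|\xi_j\|)\big)$. Iterate over $j$, and use $\varphi(0)=1$ and $\|v\|\le\varphi(v)$. □

### A.2 Proof of Proposition 1

*Proof.* Here $c>0$ may change from one occurrence to the next. Assumption 1 follows from (H3), and Assumption 4 from (H2). Assumption 3 follows from (H4) by expanding the exponential with $a=1/(2C)$.

In the first case of (H3), condition (H1) and the continuity of $m$ give $p(x)\ge c\,\mathbb P(d(x,X)<h)\ge c\,m(h)$. In the second case, $k_X(u)\ge c(1-u)_+$, so
$$
p(x)\ge\frac ch\int_0^h\mathbb P(d(x,X)\le u)\,du\ge c\,m(h).
$$
In both cases $\mu_n\ge c\,m(h)$.

The sequence $\psi_n$ is nondecreasing for $n\ge3$, so
$$(n-2)e^{(1-\beta)\psi_n}\le\sum_{k\ge3}e^{(1-\beta)\psi_k}<\infty .$$
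Hence $\psi_n\ge c\log n$ for large $n$. By (H5), $n\mu_n/\log n\ge c\,\psi_n\to\infty$, which gives Assumption 2. Finally, $\kappa n\le t\le n$ implies
$$
\frac{\psi_t}{t\,m(h)}\ge\frac{c\log n}{n\,m(h)}\ge c\,r_n^2 ,
$$
so the rate (1) follows from Theorem 4.1. □

## B Extension to Responses with Finitely Many Moments

This section relaxes Assumption 3 by truncation. It is not used in Section A.

**Proposition 2.** *Theorem 4.1 remains true if Assumption 3 is replaced by*
$$
\sup_x\mathbb E_\ell[\|Z\|^2\mid X=x]<\infty,\quad \mathbb E_\ell\|Z\|^8<\infty\quad(\ell=0,1),\qquad \sup_xp(x)=O(\mu_n).
$$

The last condition holds under (H1) and (H3), since then $c\,m(h)\le p(x)\le Cm(h)$.

*Proof.* The functions $f_\ell$ are still bounded, so only step (b) of (3) needs a new argument. Write $Z_j=Z_j'+Z_j''$, where $Z_j'=Z_j\mathbf 1\{\|Z_j\|\le1/r_n\}$. Then $\|Z_j''\|\le r_n\|Z_j\|^2$, so truncation moves the conditional means by $O(r_n)$, uniformly in $x$.

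For $s\le r_n\le1$, we have $G(2s\|(1,Z_j')\|)\le4e^4s^2(1+\|Z_j\|^2)$. The truncated responses therefore satisfy (2) with a constant independent of $n$, and Lemma A.1 applies to them.

It remains to bound the fit to the $Z_j''$. For $j\in I$, let $W_{ij}=K(X_i,X_j)/\sum_{l\in I}K(X_i,X_l)$. On the event of Lemma A.1, each denominator is at least $\kappa n\mu_n/2$. Adding the upper bounds for two complementary blocks and using the symmetry of $K$ gives $\sum_{i=1}^nK(X_i,X_j)\le\frac32np(X_j)$. Thus $\sum_iW_{ij}\le C$, an empirical form of Stone's condition [11]. By Jensen's inequality, for every block $I$,
$$
\frac1n\sum_{i=1}^n\Big\|\sum_{j\in I}W_{ij}Z_j''\Big\|^2\le\frac Cn\sum_{j=1}^n\|Z_j''\|^2\le Cr_n^2\cdot\frac1n\sum_{j=1}^n\|Z_j\|^4 .
$$

The Hsu–Robbins theorem [6] states that an average of $n$ i.i.d. variables with finite variance differs from its mean by $o_{\rm a.co.}(1)$. On each side of $\tau^*$, the sum of the $\|Z_j\|^4$ is stochastically dominated by a sum of $n$ such variables. The last average is therefore $O_{\rm a.co.}(1)$, and step (b) follows. □
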